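# The expected missing mass in metric spaces and a Turán theorem for graph entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a probability measure $\mu$ on a complete separable metric space, let $M_t(\mu,r)$ be the expected mass at distance more than $r$ from $t$ independent samples. Suppose that the rate–distortion function of $\mu$, at almost-sure distortion $r/2$, is at most $h$. We prove that $M_t(\mu,r)\le B_t(h)$, where $B_t(h)$ is the largest expected missing mass of a discrete distribution of entropy at most $h$. The bound is sharp for every integer $t\ge1$ and every finite $h\ge0$. Equality forces $\mu$ to split into finitely many separated clusters whose masses solve the discrete problem. Long's classification of the discrete extremizers, and his asymptotic sample complexity, therefore carry over unchanged to the class of all metric sources.

The result follows from a Turán-type theorem. Among vertex-weighted graphs with a given upper bound on Körner's graph entropy, or on a smaller entropy defined by clique constraints, each positive integer moment of the degree is maximized only by complete multipartite graphs. The first moment gives the exact minimum of graph entropy at every edge density. The proof reduces the complement of an extremal graph to a star, and then excludes the star by a two-coordinate comparison.

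## 1 Introduction

For a probability vector $\pi$ on a countable alphabet and an integer $t\ge1$, put

$$H(\pi)=-\sum_i\pi_i\log\pi_i,\qquad \Phi_t(\pi)=\sum_i\pi_i(1-\pi_i)^t,\qquad B_t(h)=\max_{H(\pi)\le h}\Phi_t(\pi).$$

Logarithms are natural. Berend, Kontorovich, and Zagdanski [2, Theorem 2] showed that the maximum is attained with finite support. Long [10, Theorems 5.2 and 5.4] reduced it to a finite list. For $h>0$, every maximizer has entropy $h$ and the form $(z,q,\dots,q)$, with at most $\max\{\lfloor e^h\rfloor,\lceil th+1\rceil\}$ copies of $q$. He also proved [10, Theorem 6.1] that, for fixed $h>0$,

$$\frac{h}{B_t(h)}=\log t+\log\log t+2+o(1)\qquad(t\to\infty). \tag{1.1}$$

These results say how well entropy controls the probability that the next observation is new. For continuous data every observation is new, and one asks instead whether it is far from all earlier ones. Let $\mu$ be a Borel probability measure on a complete separable metric space $(\Omega,\varrho)$, and let $X_0,X_1,\dots$ be independent with law $\mu$. Define

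$$M_t(\mu,r)=\mathbb P\big(\varrho(X_0,X_i)>r\ \text{ for }1\le i\le t\big).$$

The counterpart of entropy at resolution $s$ is the rate–distortion function

$$R_\mu(s)=\inf\{I(X;Y):\ X\text{ has law }\mu,\ \ \varrho(X,Y)\le s\text{ almost surely}\},$$

where $Y$ takes values in $\Omega$. Berend and Kontorovich [1] bounded $M_t$ in totally bounded spaces by means of covering numbers, and Maurer [12] studied concentration of the metric missing mass. We solve the extremal problem under an information constraint, with no assumption on dimension or covering numbers.

**Theorem 1.1.** *Let $t\ge1$ be an integer, $r>0$, and $0\le h<\infty$. If $R_\mu(r/2)\le h$, then*

$$M_t(\mu,r)\le B_t(h).$$

*Equality holds if and only if $\Omega$ splits, up to a null set, into finitely many Borel sets $V_1,\dots,V_k$ such that*

1. *for $\mu^2$-almost every $(x,y)$, we have $\varrho(x,y)\le r$ exactly when $x$ and $y$ lie in the same set;*
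2. *the vector $(\mu(V_i))_i$ is a maximizer for $B_t(h)$.*

*For all $t$, $r$, and $h$, equality is attained by a measure on the real line.*

By Long's theorem, all but at most one of the clusters then have the same mass.

The metric enters only through the relation $\varrho(x,y)>r$. A *graph* $G$ on a standard Borel probability space $(\Omega,\mu)$ is a symmetric irreflexive Borel relation $\sim$. Write

$$N(x)=\{y:y\sim x\},\qquad d(x)=\mu(N(x)),\qquad \Phi_t(G,\mu)=\int d^{\,t}\,\mathrm d\mu .$$

For the complete graph on a countable alphabet this is the usual expected missing mass. A *Kraft weight* is a Borel function $a:\Omega\to[0,1]$ with $\sum_{x\in K}a(x)\le1$ for every finite clique $K$. Its *cost* is $\int\log(1/a)\,\mathrm d\mu$, and $H_*(G,\mu)$ denotes the infimum of the costs.

For a finite graph, $H_*$ is the entropy of the fractional vertex packing polytope in the sense of Csiszár, Körner, Lovász, Marton, and Simonyi [5]. It is at most Körner's graph entropy [8], with equality for perfect graphs. It is also at most the logarithm of the clique number.

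We call $(G,\mu)$ *complete multipartite with part masses* $\pi=(\pi_1,\dots,\pi_k)$ if, up to null sets, $\Omega$ splits into parts of these masses and two points are adjacent exactly when their parts differ.

**Theorem 1.2.** *Let $t\ge1$ be an integer and $0\le h<\infty$. If $H_*(G,\mu)\le h$, then*

$$\Phi_t(G,\mu)\le B_t(h). \tag{1.2}$$

*Equality holds if and only if $(G,\mu)$ is complete multipartite and its part masses form a maximizer for $B_t(h)$.*

For $t=1$, the weaker bound $\Phi_1\le1-e^{-h}$ is known for Körner's entropy; see [14, Proposition 10]. The sharp bound for complete graphs is due to Harremoës and Topsøe [7]. Corollary 6.3 gives the sharp bound for all graphs, and it contains the Motzkin–Straus form of Turán's theorem [13].

Under a bound on the clique number, Erdős's degree majorization [6] shows that complete multipartite graphs maximize the sum of any increasing function of the degrees. Degree powers were studied in this setting in [3, 4]. Under an entropy constraint the corresponding statement fails, even for convex increasing functions (Appendix A). Theorem 1.2 thus depends on finer properties of the powers $d^{\,t}$.

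Two simpler approaches give less. One can partition $\Omega$ into sets of diameter at most $r$ and apply the discrete theorem. This replaces $h$ by the least entropy of such a partition, the $\varepsilon$-entropy of [15], which can exceed $H_*$ by an arbitrarily large amount. One can also maximize $\Phi_t-\kappa H_*$ for each $\kappa\ge0$. This yields at best the concave majorant of $B_t$, for which the constant $2$ in (1.1) is lost. Both points are checked in Appendix A.

Our mass transfers are of the kind introduced by Zykov [16] and by Motzkin and Straus [13]. The closest earlier argument is that of Ma and Naves [11, Theorem 3.1]. They analyze a quadratic program of Loh, Pikhurko, and Sudakov [9] for counting proper colorings. It amounts to the case $t=1$ with vertices represented by subsets of a fixed finite set of colors. They show that an optimal support graph is complete, or complete minus a two-edge star, and in their setting both cases occur. Section 2 obtains a similar reduction for all $t$ and all Kraft weights.

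Section 3 proves the analytic lemma that excludes the star, and Section 4 completes the proof for finite graphs. Section 5 passes to general spaces and determines the extremizers. Section 6 derives Theorem 1.1 and its consequences. The appendix collects examples showing the limits of the theorems.

## 2 The reduction to a star

Fix $t$ and write $\psi(u)=u^t$. A *triple* $(G,p,a)$ consists of a finite graph on a vertex set $V$, a probability vector $p$ on $V$, and a Kraft weight $a$. Put $\ell_v=\log(1/a_v)$. We always assume that the cost $\sum_vp_v\ell_v$ is finite, with $0\cdot\infty=0$. If $A$ is the adjacency matrix, then $d=Ap$ and

$$\Phi_t(G,p)=\sum_vp_v\psi(d_v).$$

A nonzero vector $\delta$, supported in the support of $p$, is *neutral* if

$$\sum_v\delta_v=0,\qquad\sum_v\delta_v\ell_v=0,\qquad (A\delta)_v=0\ \text{ whenever }\delta_v\ne0. \tag{2.1}$$

The triple is *reduced* if it has no neutral vector.

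**Lemma 2.1.** *For every triple $(G,p,a)$ there is a finite convex combination $p=\sum_i\theta_ip^i$, with all $\theta_i>0$, such that each $(G,p^i,a)$ is reduced and has the same cost as $(G,p,a)$, and*

$$\Phi_t(G,p)\le\sum_i\theta_i\Phi_t(G,p^i).$$

*Proof.* Let $\delta$ be neutral. The real numbers $s$ with $p+s\delta\ge0$ form a compact interval with $0$ in its interior. Mass and cost are constant on this interval, and

$$\Phi_t(G,p+s\delta)=\sum_v(p_v+s\delta_v)\,\psi\big(d_v+s(A\delta)_v\big). \tag{2.2}$$

By (2.1), the terms with $\delta_v\ne0$ are affine in $s$. The other terms are convex. Hence $p$ is a convex combination of the two endpoint vectors, and the same combination of their objective values is at least $\Phi_t(G,p)$. Both endpoint vectors have smaller support, so induction on the size of the support finishes the proof. □

We call the $p^i$ the *reduced components* of $p$. For a reduced triple, let $\Gamma$ be the complement of $G$ on the support of $p$. It has three properties.

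**(R1)** *The ends of an edge $uv$ of $\Gamma$ have different weights.* Otherwise $e_u-e_v$ is neutral.

**(R2)** *$\Gamma$ has no triangle.* For vectors supported on a triangle, the last condition in (2.1) is automatic. The first two conditions have a nonzero solution in three unknowns.

**(R3)** *$\Gamma$ has no induced pair of disjoint edges $uv$, $u'v'$.* For such a pair, every vector $\alpha(e_u-e_v)+\beta(e_{u'}-e_{v'})$ satisfies the first and last conditions in (2.1). Some $(\alpha,\beta)\ne(0,0)$ satisfies the second as well.

Call a triple *$h$-optimal* if it maximizes $\Phi_t$ among all triples of cost at most $h$ on the same vertex set.

**Lemma 2.2.** *If $(G,p,a)$ is reduced and $h$-optimal, and all $p_v$ are positive, then the edges of $\Gamma$ form a star, possibly empty.*

*Proof.* Suppose that $uw$ and $wv$ are edges of $\Gamma$ with $\ell_u<\ell_w<\ell_v$. By (R2), $u$ and $v$ are adjacent in $G$. Put

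$$\alpha=\ell_v-\ell_w,\qquad\beta=\ell_w-\ell_u,\qquad\delta=\alpha(e_u-e_w)+\beta(e_v-e_w).$$

This direction preserves mass and cost, and

$$(A\delta)_u=\beta,\qquad(A\delta)_v=\alpha,\qquad(A\delta)_w=0.$$

The second derivative of (2.2) at $s=0$ is therefore

$$2\alpha\beta\big(\psi'(d_u)+\psi'(d_v)\big)+\sum_xp_x\psi''(d_x)(A\delta)_x^2.$$

It is positive, since $d_u\ge p_v>0$. This contradicts optimality.

Together with (R1), this shows that each nonisolated vertex of $\Gamma$ has weight either larger than that of all its $\Gamma$-neighbors, or smaller than that of all of them. Let $U$ and $S$ be the sets of vertices of the first and second kind, and let $Z$ be the set of isolated vertices of $\Gamma$. Every edge of $\Gamma$ joins $U$ to $S$. We may assume that there is such an edge.

By (R3), the $\Gamma$-neighborhoods of the vertices of $U$ are totally ordered by inclusion. Hence some $w\in U$ is $\Gamma$-adjacent to all of $S$. In the same way, some $v\in S$ is $\Gamma$-adjacent to all of $U$.

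Suppose that $U$ contains a second vertex $w'$, and add the edge $wv$ to $G$. Every new clique lies in $Z\cup\{w,v\}$. Since $a_v<a_{w'}$ and $Z\cup\{w,w'\}$ is a clique of $G$,

$$\sum_{z\in Z}a_z+a_w+a_v<\sum_{z\in Z}a_z+a_w+a_{w'}\le1.$$

Thus $a$ is still a Kraft weight. The cost is unchanged and $\Phi_t$ has strictly increased, a contradiction. Hence $U=\{w\}$. □

## 3 The two-coordinate comparison

The star case will lead to the following function of the masses of the leaves.

**Lemma 3.1.** *Let $c_1,\dots,c_t\ge0$ be not all zero, and let $m\ge2$. The function*

$$\Psi(\nu)=\sum_{j=1}^tc_j\frac{\Phi_j(\nu)}{H(\nu)^{j+1}}$$

*has no local maximum on the set of probability vectors with $m$ positive coordinates.*

*Proof.* Suppose that $\nu$ is a local maximum. With $f_j(u)=u(1-u)^j$, put

$$b_j=\frac{c_j}{H(\nu)^{j+1}},\qquad F=\sum_jb_jf_j,\qquad\kappa=\frac1{H(\nu)}\sum_j(j+1)b_j\Phi_j(\nu).$$

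Then $\partial_i\Psi(\nu)=F'(\nu_i)+\kappa(\log\nu_i+1)$. By stationarity, the function

$$L(u)=F'(u)+\kappa\log u$$

takes a common value $\lambda$ at all coordinates of $\nu$. We have

$$f_j'(u)=(1-u)^j-ju(1-u)^{j-1}=(j+1)(1-u)^j-j(1-u)^{j-1}.$$

Averaging the equations $L(\nu_i)=\lambda$ against $\nu$, with the convention $\Phi_0=1$, gives

$$\lambda=\sum_jb_j\big((j+1)\Phi_j(\nu)-j\Phi_{j-1}(\nu)\big)-\kappa H(\nu)=-\sum_jjb_j\Phi_{j-1}(\nu). \tag{3.1}$$

Let $x\le y$ be the two largest coordinates of $\nu$, and set

$$D=\sum_jb_j\big((1-y)^{j-1}+j(1-x)^{j-1}\big)>0.$$

We derive two incompatible bounds on $\kappa$.

*A lower bound.* After one copy of $y$ is removed, the remaining coordinates have total mass $1-y$ and are at most $x$. Hence

$$\Phi_{j-1}(\nu)\ge y(1-y)^{j-1}+(1-y)(1-x)^{j-1}.$$

By (3.1),

$$\kappa\log\frac1y=F'(y)-\lambda=\sum_jb_j\big(f_j'(y)+j\Phi_{j-1}(\nu)\big)\ge(1-y)D.$$

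Since $\log(1/y)<(1-y)/\sqrt y$ for $0<y<1$, we obtain

$$\kappa>\sqrt y\,D. \tag{3.2}$$

*An upper bound.* There is a point $u\in[x,y]$ with $L'(u)\le0$. If $x<y$, this follows from Rolle's theorem. If $x=y$, replace these two coordinates by $y+s$ and $y-s$. Then $\Phi_j$ changes by $f_j''(y)s^2+O(s^4)$, and $H$ changes by $-s^2/y+O(s^4)$. Thus $\Psi$ changes by $L'(y)s^2+O(s^4)$, and local maximality gives $L'(y)\le0$. In both cases

$$\kappa\le\sum_jb_j\big(-uf_j''(u)\big). \tag{3.3}$$

For $j=1$ we have $-uf_1''(u)=2u\le2\sqrt y$, and the coefficient of $b_1$ in $D$ is $2$. For $j\ge2$ we use $\sqrt u\,(2-3u)\le1-u$. With $\sigma=\sqrt u$, this follows from the identity

$$1-\sigma^2-\sigma(2-3\sigma^2)=3\sigma\Big(\sigma-\frac23\Big)^2+3\Big(\sigma-\frac59\Big)^2+\frac2{27}.$$

Consequently, for $j\ge2$,

$$-uf_j''(u)=ju(1-u)^{j-2}\big(2-(j+1)u\big)\le j\sqrt u\,(1-u)^{j-1}\le j\sqrt y\,(1-x)^{j-1}.$$

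Substitution in (3.3) gives $\kappa\le\sqrt y\,D$, contradicting (3.2). □

## 4 Completion of the finite proof

We first record a quantitative form of the atom splitting in [2, Proposition 1].

**Lemma 4.1.** *For every $h>0$ there is $c>0$, depending on $t$ and $h$, such that*

$$B_t(h)\ge B_t(h-s)+cs^{3/2}$$

*for all sufficiently small $s>0$. In particular, $B_t$ is strictly increasing.*

*Proof.* A maximizer for $B_t(h-s)$ has an atom $z\ge e^{-h}$. Split it into $z-\varepsilon$ and $\varepsilon$, where $\varepsilon=s^{3/2}<e^{-h}/2$. The entropy increases by at most $\varepsilon\log(e/\varepsilon)$, which is at most $s$ for small $s$. The objective increases by at least

$$\varepsilon\big((1-\varepsilon)^t-(1-z)^t\big)\ge\varepsilon\big((1-e^{-h}/2)^t-(1-e^{-h})^t\big).\qquad\square$$

For a set $U$ of vertices, let $\omega_a(U)$ be the largest total weight of a clique contained in $U$, with $\omega_a(\emptyset)=0$.

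**Proposition 4.2.** *Every triple of cost at most $h$ satisfies $\Phi_t(G,p)\le B_t(h)$. If equality holds, then*

$$\sum_vp_v(1-a_v)^t=B_t(h),\qquad p(U)\le\omega_a(U)\ \text{ for all }U\subseteq V. \tag{4.1}$$

*Proof.* There are finitely many graphs on $V$, and the cost is lower semicontinuous in $(p,a)$. Hence an $h$-optimal triple on $V$ exists. By Lemma 2.1, all reduced components of an $h$-optimal triple are again $h$-optimal. They remain so after their zero-mass vertices are deleted, because a competitor on fewer vertices can be padded with isolated vertices of mass zero.

Consider, then, a reduced $h$-optimal triple $(G,p,a)$ with $p>0$. We show that $G$ is complete multipartite.

*Excluding the star.* By Lemma 2.2, the only other possibility is that $\Gamma$ consists of a star with center $w$ and leaf set $S$, where $|S|\ge2$, together with a set $Z$ of isolated vertices. The maximal cliques of $G$ are then $Z\cup S$ and $Z\cup\{w\}$. Write

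$$W=1-p(Z),\qquad p_w=W(1-\theta),\qquad p_v=W\theta\nu_v\quad(v\in S),$$

where $0<\theta<1$ and $\nu$ is a positive probability vector on $S$. We shall vary $(\theta,\nu)$ while keeping the masses on $Z$ fixed.

Define a Kraft weight $\tilde a$ by

$$\tilde a_z=p_z\ \ (z\in Z),\qquad\tilde a_w=W,\qquad\tilde a_v=W\nu_v\ \ (v\in S).$$

Its cost is

$$-\sum_{z\in Z}p_z\log p_z-W\log W+W\theta H(\nu). \tag{4.2}$$

The restrictions of $\tilde a$ to $Z\cup S$ and to $Z\cup\{w\}$ are probability vectors, and $p$ is their mixture with coefficients $\theta$ and $1-\theta$. Gibbs' inequality on each of these two cliques shows that (4.2) is at most the cost of $a$.

The degrees are $d_z=1-p_z$, $d_w=1-W$, and $d_v=1-W+W\theta(1-\nu_v)$. By the binomial theorem,

$$\Phi_t(G,p)=\sum_{z\in Z}p_z(1-p_z)^t+W(1-W)^t+\sum_{j=1}^t\binom tj(1-W)^{t-j}(W\theta)^{j+1}\Phi_j(\nu). \tag{4.3}$$

Let $\tau>0$ be the given value of $W\theta H(\nu)$. Move $\nu$ in a small neighborhood, and determine $\theta\in(0,1)$ by $W\theta=\tau/H(\nu)$. The cost (4.2) stays at most $h$. Up to an additive constant, (4.3) becomes the function $\Psi$ of Lemma 3.1 with

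$$c_j=\binom tj(1-W)^{t-j}\tau^{j+1}.$$

Here $c_t>0$, so optimality contradicts Lemma 3.1. Hence $G$ is complete multipartite.

*The inequality.* Let $V_i$ be the parts, $\pi_i=p(V_i)$, and $\bar a_i=\max_{v\in V_i}a_v$. One vertex from each part forms a clique, so $\sum_i\bar a_i\le1$. Therefore

$$h\ge\sum_vp_v\ell_v\ge\sum_i\pi_i\log\frac1{\bar a_i}\ge H(\pi). \tag{4.4}$$

Thus $\Phi_t(G,p)=\Phi_t(\pi)\le B_t(h)$, which proves the first assertion.

*The equality conditions.* A triple attaining $B_t(h)$ is $h$-optimal. For fixed $G$ and $a$, both conditions in (4.1) are preserved by convex combinations of $p$. It therefore suffices to check them for a reduced component, which is complete multipartite on its support.

For such a component $\Phi_t(\pi)=B_t(h)$, so Lemma 4.1 forces $H(\pi)=h$. Equality throughout (4.4) gives $a_v=\pi_i$ for all $v\in V_i$. This proves the first condition in (4.1). For the second, choose one vertex of $U$ from each part that $U$ meets. These vertices form a clique of weight at least $p(U)$. □

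**Corollary 4.3.** *If $0<h<h'$, then $B_t(h')\le(h'/h)^{t+1}B_t(h)$. In particular, $B_t$ is continuous on $(0,\infty)$.*

*Proof.* Let $\pi$ be a finitely supported maximizer for $B_t(h')$, and put $\theta=h/h'$. Take a clique with masses $\theta\pi_i$ and weights $\pi_i$. Add an isolated vertex of mass $1-\theta$ and weight $1$. This triple has cost $\theta H(\pi)\le h$ and objective $\theta^{t+1}B_t(h')$. Now apply Proposition 4.2. □

## 5 General spaces and their extremizers

This section proves Theorem 1.2. Assume that $H_*(G,\mu)\le h$.

### 5.1 The inequality

The infimum defining $H_*$ is attained. Indeed, the Kraft weights determine a bounded convex subset of $L^2(\mu)$. This set is closed, since the pointwise lower limit of Kraft weights is a Kraft weight. The cost is convex, and it is lower semicontinuous by Fatou's lemma. Weak compactness therefore gives a minimizer $a$. Put $\ell=\log(1/a)$.

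If $h=0$, then $a=1$ on a set of full measure, and this set contains no edge. Thus $\Phi_t=0=B_t(0)$, and $(G,\mu)$ is complete multipartite with one part. From now on let $h>0$.

Let $X_1,X_2,\dots$ be independent with law $\mu$. Let $G_n$ be the graph on $\{1,\dots,n\}$ in which $i$ and $j$ are adjacent when $X_i\sim X_j$. Give it the uniform distribution $p_n$ and the weights $a(X_i)$. Since $\sim$ is irreflexive, these weights satisfy the clique constraints of $G_n$. For $x\in\Omega$, put

$$d_n(x)=\frac1n\,\#\{i\le n:X_i\sim x\}.$$

By the strong laws of large numbers for averages and for bounded $V$-statistics, together with Fubini's theorem, the following hold almost surely:

$$\begin{gathered}\frac1n\sum_{i\le n}\ell(X_i)\to\int\ell\,\mathrm d\mu,\qquad\frac1n\sum_{i\le n}\big(1-a(X_i)\big)^t\to\int(1-a)^t\,\mathrm d\mu,\\[2pt] \Phi_t(G_n,p_n)\to\Phi_t(G,\mu),\qquad d_n(x)\to d(x)\ \text{ for }\mu\text{-almost every }x.\end{gathered}\tag{5.1}$$

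Let $h_n$ be the larger of $h$ and the cost of the $n$th triple. Then $h_n\to h$, and Proposition 4.2 gives $\Phi_t(G_n,p_n)\le B_t(h_n)$. Corollary 4.3 now yields (1.2).

### 5.2 The equality case

A complete multipartite graph with part masses $\pi$ has objective $\Phi_t(\pi)$, so the condition in Theorem 1.2 is sufficient. Conversely, suppose that $\Phi_t(G,\mu)=B_t(h)$. By (1.2) and Lemma 4.1, we have $\int\ell\,\mathrm d\mu=h$.

*The weight is bounded below.* Let $f$ be a bounded Borel function with $\int f\,\mathrm d\mu=0$. For small $|s|$, the probability measure $\mu_s=(1+sf)\mu$ satisfies

$$\int\ell\,\mathrm d\mu_s=h+s\int f\ell\,\mathrm d\mu,\qquad\Phi_t(G,\mu_s)=B_t(h)+s\int fg\,\mathrm d\mu+O(s^2),$$

where

$$g(x)=d(x)^t+t\int_{N(x)}d^{\,t-1}\,\mathrm d\mu$$

is bounded. If $\int f\ell\,\mathrm d\mu=0$, then (1.2), applied for both signs of $s$, gives $\int fg\,\mathrm d\mu=0$. Hence $g=\lambda+\kappa\ell$ almost everywhere, for some constants $\lambda$ and $\kappa$.

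Suppose that $\ell$ is not essentially bounded. Then $\kappa=0$. Since $\ell$ is not constant, we may choose $f$ with $\int f\ell\,\mathrm d\mu=-1$. Now (1.2) gives $B_t(h-s)\ge B_t(h)-O(s^2)$ as $s\downarrow0$, which contradicts Lemma 4.1. Thus $a\ge\eta$ almost everywhere, for some $\eta>0$.

*The weight equals the mass of the non-neighbors.* Fix a sample sequence that satisfies (5.1) and has $a(X_i)\ge\eta$ for all $i$. Apply Lemma 2.1 to the $n$th triple, and restrict each reduced component to its support. Such a component has no clique with more than $1/\eta$ vertices. By (R2), it has no three pairwise nonadjacent vertices. Ramsey's theorem therefore bounds its number of vertices by an integer $m$ depending only on $\eta$.

The triples $(G',p',a')$ with at most $m$ vertices and with weights in $[\eta,1]$ form a compact space. On this space the cost and the objective are continuous, and so is the bounded nonnegative function

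$$\Delta=\Big|\sum_vp'_v(1-a'_v)^t-B_t(h)\Big|+\max_U\big(p'(U)-\omega_{a'}(U)\big).$$

By Proposition 4.2, $\Delta=0$ whenever the cost is at most $h$ and the objective is at least $B_t(h)$. By compactness, for each $\varepsilon>0$ there is $\xi>0$ such that

$$\text{cost}\le h+\xi,\quad\Phi_t\ge B_t(h)-\xi\quad\Longrightarrow\quad\Delta\le\varepsilon. \tag{5.2}$$

Every component of the $n$th triple has cost at most $h_n$ and objective at most $B_t(h_n)$. The weighted average of these objectives is at least $\Phi_t(G_n,p_n)$. Both bounds on the objectives tend to $B_t(h)$. Markov's inequality and (5.2) show that the weighted average $\Delta_n$ of $\Delta$ over the components tends to zero.

Averaging the first term of $\Delta$ and using (5.1), we obtain

$$\int(1-a)^t\,\mathrm d\mu=B_t(h)=\int d^{\,t}\,\mathrm d\mu. \tag{5.3}$$

Next fix $x\in\Omega$. In a given component, let $U$ consist of the vertices $i$ with $X_i\sim x$. Any clique in $U$ forms a clique of $G$ together with $x$, so $\omega_{a'}(U)\le1-a(x)$. Averaging over the components gives

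$$d_n(x)\le1-a(x)+\Delta_n.$$

Hence $d\le1-a$ almost everywhere, and (5.3) forces $d=1-a$ almost everywhere.

*The clusters.* Put $V_x=\Omega\setminus N(x)$. We have shown that $\mu(V_x)=a(x)\ge\eta$ for all $x$ in a set $\Omega_0$ of full measure.

Let $\Omega'\subseteq\Omega_0$ have full measure. Cliques in $\Omega'$ have at most $1/\eta$ points, so each extends to a clique $K$ that is maximal in $\Omega'$. By maximality, the sets $V_x$ with $x\in K$ cover $\Omega'$. Their measures sum to $\sum_{x\in K}a(x)\le1$, so they partition $\Omega$ up to null sets. Taking $\Omega'=\Omega_0$ and starting from an edge, we find that

$$\mu(V_x\cap V_y)=0\qquad\text{for all adjacent }x,y\in\Omega_0. \tag{5.4}$$

By Fubini's theorem,

$$\int\mu^2\{(x,y)\in V_z\times V_z:x\sim y\}\,\mathrm d\mu(z)=\iint_{x\sim y}\mu(V_x\cap V_y)\,\mathrm d\mu(x)\,\mathrm d\mu(y)=0.$$

Thus there is a set $\Omega_1\subseteq\Omega_0$ of full measure such that, for every $z\in\Omega_1$, almost no pair in $V_z$ is adjacent.

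Choose a clique $z_1,\dots,z_k$ that is maximal in $\Omega_1$. The sets $V_{z_1},\dots,V_{z_k}$ partition $\Omega$ up to null sets, and almost no pair inside a part is adjacent. For $i\ne j$, almost every $y\in V_{z_i}$ is adjacent to $z_j$. By (5.4), almost every such $y$ is adjacent to almost all of $V_{z_j}$.

Hence $(G,\mu)$ is complete multipartite with part masses $\pi_i=\mu(V_{z_i})$. On the $i$th part we have $a=1-d=\pi_i$ almost everywhere. Therefore $H(\pi)=h$ and $\Phi_t(\pi)=B_t(h)$. This completes the proof of Theorem 1.2. □

## 6 Metric and graph-theoretic consequences

*Proof of Theorem 1.1.* Let $x\sim y$ mean $\varrho(x,y)>r$. Then $M_t(\mu,r)=\Phi_t(G,\mu)$.

Suppose that $X$ has law $\mu$ and that $\varrho(X,Y)\le r/2$ almost surely. Let $Q$ be the law of $Y$, and put

$$a(x)=Q\{y:\varrho(x,y)\le r/2\}.$$

The closed balls of radius $r/2$ about the points of a clique are disjoint, so $a$ is a Kraft weight. For almost every $x$, the conditional law of $Y$ given $X=x$ is carried by the ball about $x$. Its relative entropy with respect to $Q$ is therefore at least $\log(1/a(x))$. Integrating gives

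$$I(X;Y)\ge\int\log(1/a)\,\mathrm d\mu.$$

Thus $H_*(G,\mu)\le R_\mu(r/2)$, and Theorem 1.2 gives the inequality and its equality cases.

For attainment, place a finitely supported maximizer $\pi$ for $B_t(h)$ on points at mutual distances greater than $r$. Taking $Y=X$ gives $R_\mu(r/2)\le H(\pi)\le h$, and $M_t(\mu,r)=\Phi_t(\pi)$. □

In the next two corollaries, $\Omega$ is a complete separable metric space that contains infinitely many points at mutual distances greater than $r$. Any Euclidean space is an example. Let $\mathcal M_h$ be the set of probability measures on $\Omega$ with $R_\mu(r/2)\le h$.

**Corollary 6.1** (Sample complexity of coverage)**.** *Fix $h>0$. The least $t$ such that $M_t(\mu,r)\le\varepsilon$ for all $\mu\in\mathcal M_h$ is*

$$(1+o(1))\,\frac{\varepsilon}{e^2h}\exp\Big(\frac h\varepsilon\Big)\qquad(\varepsilon\downarrow0).$$

*Proof.* The proof of Theorem 1.1 shows that $\max_{\mu\in\mathcal M_h}M_t(\mu,r)=B_t(h)$. The least $t$ with $B_t(h)\le\varepsilon$ has the stated asymptotic by [10, Corollary 6.2]. □

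**Corollary 6.2** (Classification with a margin)**.** *Consider pairs $(\mu,F)$, where $\mu\in\mathcal M_h$ and $F:\Omega\to\{1,\dots,J\}$ is Borel. Assume that, within some set of full measure, points with different labels are at distance greater than $r$. Over all such pairs, the minimax error probability of randomized learners given $t\ge1$ labelled samples is exactly $(1-1/J)B_t(h)$.*

*Proof.* For the upper bound, copy the label of the nearest sample if it lies within distance $r$ of the test point, and otherwise guess uniformly. The error probability is $(1-1/J)M_t(\mu,r)$.

For the lower bound, take the extremal measure constructed above and label its atoms independently and uniformly. The test point is an unobserved atom with probability $B_t(h)$. Conditionally on this event, every learner errs with probability $1-1/J$. □

For $0<\gamma<1$, define

$$k=\Big\lfloor\frac1{1-\gamma}\Big\rfloor,\qquad y=\frac{1+\sqrt{1-\gamma(k+1)/k}}{k+1},\qquad\pi_\gamma=(\underbrace{y,\dots,y}_{k\text{ copies}},\,1-ky).$$

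**Corollary 6.3** (Minimum graph entropy at a given edge density)**.** *Let $G$ be a finite graph with vertex distribution $p$. Suppose that two independent vertices are adjacent with probability $\gamma\in(0,1)$. Then Körner's graph entropy $H(G,p)$ satisfies*

$$H(G,p)\ge H_*(G,p)\ge H(\pi_\gamma).$$

*Each of the two graph entropies equals $H(\pi_\gamma)$ if and only if $(G,p)$ is complete multipartite with part masses $\pi_\gamma$, a zero coordinate being omitted.*

*Proof.* A direct calculation gives $0\le1-ky<y$ and $\Phi_1(\pi_\gamma)=\gamma$. For $t=1$, a vector of this shape is the unique maximizer at its own entropy, up to permutation [10, Corollary 5.5]; see also [7] and [2, Proposition 3]. Hence

$$B_1(H(\pi_\gamma))=\gamma\le B_1(H_*(G,p)).$$

Since $B_1$ is strictly increasing, $H_*(G,p)\ge H(\pi_\gamma)$. If equality holds, Theorem 1.2 gives the stated structure. Conversely, both entropies of a complete multipartite graph equal the entropy of its part masses. □

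If $G$ has clique number $\omega$, the constant $1/\omega$ is a Kraft weight. Theorem 1.2 then gives $\gamma\le B_1(\log\omega)=1-1/\omega$, which is the Motzkin–Straus inequality.

## A Examples and limits of the theorems

*The radius $r/2$ cannot be increased.* Let $s>r/2$. Take $n$ points at mutual distance $2s$, together with a center at distance $s$ from each of them. The uniform measure on the $n$ points has $R_\mu(s)=0$, while $M_t(\mu,r)=(1-1/n)^t\to1$ as $n\to\infty$.

*Small-ball entropy is not enough.* For complete graphs, $-\int\log(1-d)\,\mathrm d\mu$ also equals the Shannon entropy, but it cannot replace $H_*$. For the five-cycle with uniform masses it equals $\log(5/3)$, and $\Phi_1=2/5$. By Jensen's inequality, $\Phi_1(\pi)\le1-e^{-H(\pi)}$, with equality only when $\pi$ is uniform on its support. Since $5/3$ is not an integer, $B_1(\log(5/3))<2/5$.

*Partitions can cost much more than $H_*$.* Take the uniform measure on the unit sphere of $\mathbb R^n$, with $r=\sqrt3$. Three unit vectors cannot have all pairwise inner products below $-1/2$. Hence the constant $1/2$ is a Kraft weight, and $H_*\le\log2$. On the other hand, a set of diameter at most $\sqrt3$ lies at distance at least $1$ from its antipodal image. By concentration of measure, the largest measure of such a set tends to zero as $n\to\infty$. The least entropy of a partition into such sets therefore tends to infinity.

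*The concave majorant is too large.* For an integer $k\ge e^h$, the concave majorant of $B_t$ at $h$ is at least $(h/\log k)(1-1/k)^t$. With $h>0$ fixed and $k=\lceil t\log t\rceil$, this equals

$$\frac h{\log t+\log\log t+1+o(1)}.$$

By (1.1), it exceeds $B_t(h)$ for all large $t$.

*The powers cannot be replaced by general convex increasing functions.* Let $\varphi(u)=\max\{u-1/3,0\}$ and $h=(1-\varepsilon)\log2$, where $\varepsilon>0$ is small. Take an edge whose ends have mass $(1-\varepsilon)/2$ each, together with an isolated vertex of mass $\varepsilon$. The weights $1/2,1/2,1$ show that $H_*\le h$, and

$$\sum_vp_v\varphi(d_v)=\frac16-\frac23\varepsilon+\frac12\varepsilon^2. \tag{A.1}$$

We show that every discrete $\pi$ with $H(\pi)\le h$ has a smaller value of $T=\sum_i\pi_i\varphi(1-\pi_i)$.

Suppose first that all atoms are at most $2/3$. Then $T=\Phi_1(\pi)-1/3$. The maximizer for $B_1(h)$ has the form $(1/2+\delta,1/2-\delta)$. Its objective is $1/2-2\delta^2$ and its entropy is $\log2-2\delta^2+O(\delta^4)$. Hence

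$$T\le\frac16-\varepsilon\log2+O(\varepsilon^2).$$

Since $\log2>2/3$, this is smaller than (A.1).

Otherwise one atom is $1-L$ with $L<1/3$. If $L\le0.24$, then $T\le2L/3\le0.16$. If $L>0.24$, write the other atoms as $L\nu_i$. The binary entropy of $L$ exceeds $0.55$, so

$$H(\nu)<\frac{0.694-0.55}{0.24}=0.6,\qquad\sum_i\nu_i^2\ge e^{-H(\nu)}>0.54.$$

It follows that

$$T\le\frac23L-0.54L^2\le\frac29-0.06<0.163.$$

For small $\varepsilon$, both bounds are again smaller than (A.1).

## AI disclosure

The proofs and text of this paper were produced by Claude, an AI system. No step relies on a computer calculation.
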